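# A Short Proof of Feasible Asymptotic Normality for Conditional Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gagliardini and Ma (2026) study a double machine learning estimator in conditional latent factor models. Their main theorem gives consistent selection of the number of factors, asymptotic normality, and consistency of a kernel variance estimator. We derive all three conclusions from one fact: under the rates of the theorem, the squared first-stage errors vanish even when summed over the whole test sample. The Cauchy–Schwarz and triangle inequalities then remove the first stage, without blocking or Neyman orthogonality. The proof also drops the extra rate condition originally imposed for variance estimation. One tail exponent in the printed assumptions must be read as the original proof uses it, and we show that the statement fails otherwise.

**Keywords:** Large Panel, Latent Factors, Double Machine Learning, Sample Splitting, β-Mixing, HAC Estimation.

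## 1 Introduction

Inference on an economic parameter often starts from conditional moments learned by flexible methods. The main theoretical task is then to show that learning them affects neither the limit distribution nor the standard error. Double Machine Learning (DML, Chernozhukov et al. (2018)) splits the first-stage effect into a bias and a centered fluctuation. Orthogonality controls the bias, and a variance calculation controls the fluctuation. With serially dependent data, this calculation is laborious, and more work is needed for a Heteroskedasticity and Autocorrelation Consistent (HAC) variance estimator.

Gagliardini and Ma (2026, henceforth GM) carry out this program for conditional latent factor models. Their first stage estimates portfolio returns, the conditional moments of those returns, and a time-varying number of factors. Their Theorem 2 justifies confidence intervals for quantities such as average conditional risk premia. We know of no proof of it other than theirs.

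To see why a shorter proof exists, let $I$ be the length of the test sample and $r_T$ the $L^2$ rate of the learner. To select the number of factors at every test date, GM require $\sqrt I\,r_T\ll\alpha$, where the threshold $\alpha$ tends to zero. The *sum* of the squared learning errors has order $Ir_T^2$, so it vanishes. There is thus no need to look for cancellation across dates. We show that the estimated and true scores satisfy
$$
\Delta:=\frac1{\sqrt I}\sum_{t\in\mathcal I}|\hat\varphi_t-\varphi_t|=o_p(1),\tag{1.1}
$$
with the absolute value inside the sum.

We make two contributions. First, we use (1.1) to handle both the point estimator and the HAC estimator, and this removes GM's additional condition on the cross-sectional size for the latter. Second, we spell out the conventions on which the theorem rests and correct one exponent in its assumptions.

Several ingredients come from earlier work. West (1996) showed that estimation error is irrelevant when the evaluation sample is relatively short, and Escanciano and Parra (2024) study this issue for machine learning. Quaini (2026, Section 2.3) notes that a first-order rate condition makes the bias of an uncorrected score negligible. Treating distant samples as independent rests on the idea of Berbee's (1979) coupling. It is used in DML by Semenova et al. (2023) and in GM's Lemma 1, and our two-sided version appears in Ballinari and Wehrli (2026). Positive semidefinite HAC estimators go back to Newey and West (1987) and Andrews (1991). Ge and Liu (2026) and Quaini (2026) use this structure to pass from true to estimated scores. The DML theorems of Ballinari and Wehrli and of Quaini rely on orthogonality and Bartlett weights, and do not address factor selection. What we add is the bound (1.1) under GM's assumptions and the reduction of their theorem to it.

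Section 2 recalls the model and the estimators. Section 3 states the theorem and compares the two proofs, and Section 4 concludes. Appendix A contains the complete proof. Appendix B justifies two comments on the assumptions.

## 2 Conditional Latent Factor Model and Estimators

Excess returns follow $y_{i,t}=b_{i,t-1}'g_t+\varepsilon_{i,t}$ for $i=1,\dots,n$. The vector $g_t=f_t+\lambda_t$ is the sum of the latent factors and their risk premia. At date $t$, there are $k_t$ active factors, with nonsingular variance given the aggregate information $\mathscr F_{t-1}$. The other coordinates of $g_t$ do not enter returns and are set to zero.

We keep GM's numbering of the assumptions. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\delta_j(\cdot)$ for the $j$th largest eigenvalue, and $C$ for a generic constant.

**Assumption 1.** *There are instruments $w_{i,t-1}\in\mathbb R^K$ such that the cross-sectional averages of $w_{i,t-1}\varepsilon_{i,t}$ and $w_{i,t-1}b_{i,t-1}'$ converge in probability to $0$ and to a matrix $\Gamma_{t-1}$ of rank $k_t$.*

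The asymptotic portfolio returns are $\xi_t=\Gamma_{t-1}g_t$. Under GM's normalization, the columns of $\Gamma_{t-1}$ for the active factors are orthonormal. Hence $\|g_t\|=\|\xi_t\|$, and $\mathbb V(\xi_t|\mathscr F_{t-1})$ has rank $k_t$. Let $X_t=(f_t^{O\prime},\xi_t')'$, where $f_t^O$ collects observed factors.

**Assumption 2.** *For an observed, $\mathscr F_{t-1}$-measurable vector $Z_{t-1}$ with stationary law $P_0$, we have $\mathbb E(X_t|\mathscr F_{t-1})=\mu_0(Z_{t-1})$ and $\mathbb V(X_t|\mathscr F_{t-1})=\Sigma_0(Z_{t-1})$.*

Put $\theta_0=(\mu_0,\Sigma_0)$ and $\theta_t=\theta_0(Z_{t-1})$. Let $S_t$ be the lower-right $K\times K$ block of $\Sigma_0(Z_{t-1})$, so that $k_t=\operatorname{Rank}S_t=:k(Z_{t-1})$. For given functions $W$ and $\psi$, the target is the scalar
$$
c_0=\mathbb E[W_{t-1}\psi(\theta_t,k_t)],\qquad W_{t-1}=W(Z_{t-1}).
$$
We denote the gradient of $\psi$ in $\theta$ by $A(\theta,k)=(a,\Omega)$, with the pairing $\langle A,\theta\rangle=a'\mu+\operatorname{Tr}(\Omega\Sigma)$. With $U_t=X_t-\mu_0(Z_{t-1})$, the true score is
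$$
\varphi_t=W_{t-1}\{\psi(\theta_t,k_t)+\langle A(\theta_t,k_t),\nu_t\rangle\},\qquad \nu_t=\big(U_t,\;U_tU_t'-\Sigma_0(Z_{t-1})\big).\tag{2.1}
$$
Since $\mathbb E(\nu_t|Z_{t-1})=0$, the process $h_t=\varphi_t-c_0$ is centered. Its long-run variance is $\sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(h_0,h_j)$.

The feasible version uses $\hat\xi_t=n^{-1}\sum_iw_{i,t-1}y_{i,t}$ and an estimator $\hat\theta$ computed on a set $\mathcal T$ of $T$ dates. Let $\hat X_t$, $\hat\theta_t$, $\hat S_t$, $\hat U_t$ and $\hat\nu_t$ be the resulting plug-in quantities. On a test interval $\mathcal I$ of $I$ dates, set
$$
\hat k_t=\min\Big\{j\ge0:\ \frac{\sum_{l\le j}\delta_l(\hat S_t)}{\operatorname{Tr}\hat S_t}\ge1-\alpha\Big\}.
$$
Let $\hat\varphi_t$ be (2.1) evaluated at $(\hat\theta_t,\hat k_t,\hat\nu_t)$. For a kernel $\mathcal K$ and a bandwidth $b_I$, GM's estimators are
$$
\hat c=\frac1I\sum_{t\in\mathcal I}\hat\varphi_t,\qquad
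\hat\sigma^2=\frac1I\sum_{s,t\in\mathcal I}\mathcal K\Big(\frac{t-s}{b_I}\Big)(\hat\varphi_s-\hat c)(\hat\varphi_t-\hat c).
$$

## 3 Asymptotic Normality via a Pathwise Bound

### 3.1 Regularity conditions

Let $\|\cdot\|_{L^2}$ be the norm of $L^2(P_0)$. Let $\mathcal N$ be an $L^2$ ball of fixed positive radius around $\theta_0$, consisting of functions with values in the domain of $\psi$. Define the linearization error
$$
R(\theta,z)=W(z)\big\{\psi(\theta(z),k(z))-\psi(\theta_0(z),k(z))-\langle A(\theta_0(z),k(z)),\theta(z)-\theta_0(z)\rangle\big\}.
$$

**Assumption 3.** *$\|\hat\theta-\theta_0\|_{L^2}=O_p(r_T)$, where $r_T=(\log T/T)^{\bar\delta}$ and $\bar\delta>0$.*

**Assumption 4.** *For some $r>1$ and all $n,t$,*
$$
\mathbb E\Big\|\frac1{\sqrt n}\sum_iw_{i,t-1}\varepsilon_{i,t}\Big\|^2\le C,\qquad 
\mathbb E\Big\|\frac1{\sqrt n}\sum_i(w_{i,t-1}b_{i,t-1}'-\Gamma_{t-1})\Big\|^{2r}\le C.
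$$

**Assumption 5.** *The process $Y_t$, which includes $X_t$ and $Z_{t-1}$, is strictly stationary and $\beta$-mixing, with $\beta(j)\le Ce^{-\bar mj}$ for some $\bar m>0$.*

**Assumption 6.** *$\mathbb E\|X_t\|^{2\bar r}\le C$ for some $\bar r>\max\{r/(r-1),2\}$, and $\mathbb E(\|X_t\|^4|Z_{t-1})\le C$ a.s.*

**Assumption 7.** *(i) $\delta_1(S_t)\ge\underline c>0$ a.s. (ii) For some $0\le\bar\beta<\bar\delta$ and $\bar c,c_1>0$, and all large $T$ and $x$, we have $\mathbb P(T^{\bar\beta}\delta_{k_t}(S_t)\le1/x)\le\exp(-c_1x^{\bar c})$.*

**Assumption 8.** *For some $\bar a>0$ and $p>2$, and all $\theta\in\mathcal N$:*

- *(i) $\int W^2|\psi(\theta,k)-\psi(\theta_0,k)|^2dP_0\le C\|\theta-\theta_0\|_{L^2}^{\bar a}$;*
- *(ii) $|\int R(\theta,z)\,dP_0(z)|\le C\|\theta-\theta_0\|_{L^2}^2$;*
- *(iii) $\|A(\theta,k)\|\le C$;*
- *(iv) $\int\|A(\theta,k)-A(\theta_0,k)\|^2dP_0\le C\|\theta-\theta_0\|_{L^2}^2$;*
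- *(v) $\mathbb E|W_{t-1}\psi(\theta_t,k_t)|^{\bar r}\le C$;*
- *(vi) $\mathbb E|W_{t-1}|^p\le C$.*

**Assumption 9.** *The estimator $\hat\theta$ is a function of $(Y_t)_{t\in\mathcal T}$, and the distance between $\mathcal T$ and $\mathcal I$ tends to infinity.*

**Assumption 10.** *The kernel is even and integrable, $\mathcal K(0)=1$, and $\mathcal K(x)=\int e^{i\omega x}\phi(\omega)d\omega$ with $\phi\ge0$.*

**Assumption 11.** *$b_I\to\infty$ and $b_I/I\to0$.*

This list writes out four conventions that GM adopt within their proof.

1. They center the second sum in Assumption 4 at conditional expectations. Their Section A.2.2, Step 5, identifies the average of these with $\Gamma_{t-1}$ and uses $\|g_t\|\le\|\xi_t\|$.
2. Their Lemma 1 holds $\hat\theta$ fixed by conditioning on $(Y_t)_{t\in\mathcal T}$. The mixing condition therefore covers the inputs of the learner.
3. They take the kernel to be positive definite and use the inversion formula of Assumption 10 in their Section A.2.3.
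4. Their proof of Part (b) sets $W=1$. Condition 8(vi) permits unbounded weights, and Appendix B.2 derives it from 8(i) wherever it is needed.

There is also one correction. GM print the bound in Assumption 7(ii) as $e^{-\bar cx}$, but their proof evaluates it at $x=(\log T)^{1/\bar c}$ as $1/T$, which corresponds to $e^{-x^{\bar c}}$. Our version covers the latter bound for every $\bar c$, and the printed one for $\bar c\le1$. With the printed bound and $\bar c>1$, the theorem is false (Appendix B.1).

To accommodate weak factors, we allow the law of the data to depend on $T$. In that case the constants are uniform in $T$, the long-run variance is assumed to converge, and $\sigma^2$ denotes its limit.

### 3.2 Feasible asymptotic normality

**Theorem 1** (GM, Theorem 2). *Let Assumptions 1–9 hold. Let $n,T,I\to\infty$ with $n\ge T^\kappa$, $I\le T^\chi$, $0<\chi<\min\{2(\bar\delta-\bar\beta),\kappa\}$, and*
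$$
\sqrt I\,r_T\ll\alpha\ll T^{-\bar\beta}(\log T)^{-1/\bar c}.\tag{3.1}
$$
*Then (a) $\mathbb P(\hat k_t=k_t\text{ for all }t\in\mathcal I)\to1$, and (b) $\sqrt I(\hat c-c_0)\Rightarrow N(0,\sigma^2)$. If Assumptions 10–11 also hold, then (c) $\hat\sigma^2\xrightarrow{p}\sigma^2$.*

GM require $\chi<\kappa/2$ for Part (c), and we do not. The proof is unchanged if $W$ is a row vector and $\psi$ a column vector. Vector parameters therefore follow by the Cramér–Wold device and polarization.

### 3.3 Comparison with the original proof

For Part (b), GM expand the estimator into a leading term and four remainders, and split the first remainder into three. They control centered terms with Eberlein's (1984) independent blocks, whose length must meet three constraints, and they control the bias by orthogonality. We use one identity and the Cauchy–Schwarz inequality.

For Part (c), they introduce an intermediate estimator and bound four further terms, using Fourier integrals and higher moments of the estimated score. We reuse (1.1) with the triangle inequality. Our Part (a) follows their eigenvalue perturbation idea, but clears the denominator first.

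Both proofs need a central limit theorem and HAC consistency for the true score, which involves no estimated quantity. GM quote both, the latter from De Jong and Davidson (2000). We quote the former and include a direct proof of the latter.

## 4 Concluding Remarks

The rate condition that delivers the number of factors at every date also makes the first stage negligible in absolute value. Orthogonality therefore plays no role in Theorem 1. Dropping the last two terms in (A.3) below shows that the uncorrected plug-in average is also asymptotically equivalent to its infeasible counterpart.

The correction can still help in finite samples, as GM's simulations show. It also matters for longer test samples, such as those GM mention for a known number of factors. That regime lies outside the theorem, and our argument does not cover it.

# APPENDIX

## A Proof of Theorem 1

Sums and maxima over dates run over $\mathcal I$. By (3.1), $\alpha\to0$, and by Assumption 6, $\theta_0$ is bounded. We write $\|x\|_q=(\mathbb E|x|^q)^{1/q}$.

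We quote two classical results. Under Assumption 5, let $x_t=x(Y_t)$ be centered, with $\|x_t\|_q\le C$ for some $q>2$.

- **Covariance inequality** (Davydov (1968)). For $j\ge1$, $|\operatorname{Cov}(x_0,x_j)|\le C\beta(j)^{1-2/q}\|x_0\|_q^2$.
- **Central limit theorem** (Ibragimov (1962); for laws depending on $T$, Politis, Romano and Wolf (1997, Appendix)). If $\sum_j\operatorname{Cov}(x_0,x_j)$ equals or converges to $v$, then $I^{-1/2}\sum_tx_t\Rightarrow N(0,v)$. The case $v=0$ follows from Chebyshev's inequality.

Recall that $\beta(m)$ is the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge m}$ and the product of their laws.

**Lemma 1.** *If a set of dates $\mathcal S$ is at distance at least $m\ge1$ from an interval $\mathcal J$, the law of $(Y_{\mathcal S},Y_{\mathcal J})$ is within $3\beta(m)$ of the product of its two marginals.*

*Proof.* Split $\mathcal S$ into its parts before and after $\mathcal J$. Making the three blocks independent changes the law by at most $2\beta(m)$. Restoring the joint law of the two outer blocks changes it by at most $\beta(m)$. ∎

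Put $A_t=A(\theta_t,k_t)$, $\hat A_t=A(\hat\theta_t,k_t)$, $R_t=R(\hat\theta,Z_{t-1})$, and
$$
e_t=\|\hat\theta_t-\theta_t\|+\|\hat A_t-A_t\|,\qquad d_t=\|\hat\xi_t-\xi_t\|.
$$

**Lemma 2.** *We have $\sum_t(e_t^2+|R_t|)=o_p(\alpha^2)$ and $\sum_td_t^2=o_p(1)$.*

*Proof.* We first move the absolute value in Assumption 8(ii) inside the integral. Take $\theta\in\mathcal N$ and a measurable set $E$. The function equal to $\theta$ on $E$ and to $\theta_0$ elsewhere is no farther from $\theta_0$ than $\theta$ is. It thus lies in $\mathcal N$, and its linearization error is $R(\theta,\cdot)1_E$. Applying 8(ii) with $E=\{R(\theta,\cdot)>0\}$ and with its complement gives
$$
\int|R(\theta,z)|\,dP_0(z)\le C\|\theta-\theta_0\|_{L^2}^2.\tag{A.1}
$$

Let $D=\alpha^{-2}\sum_t(e_t^2+|R_t|)$. Let $\mathbb P^*$ be the law under which $Y_{\mathcal T}$ and $Y_{\mathcal I}$ are independent and keep their marginals. The event $\{\hat\theta\in\mathcal N\}$ has probability tending to one. On it, (A.1), Assumptions 3 and 8(iv), and (3.1) give
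$$
\mathbb E^*(D|Y_{\mathcal T})\le CI\alpha^{-2}\|\hat\theta-\theta_0\|_{L^2}^2=o_p(1).
$$
By the conditional Markov inequality, $\mathbb P^*(D>\epsilon)\to0$ for each $\epsilon>0$. Lemma 1 and Assumption 9 give the same conclusion under $\mathbb P$.

Finally,
$$
\hat\xi_t-\xi_t=\frac1n\sum_iw_{i,t-1}\varepsilon_{i,t}+\frac1n\sum_i(w_{i,t-1}b_{i,t-1}'-\Gamma_{t-1})\,g_t,
$$
and $\|g_t\|\le\|X_t\|$. Hölder's inequality with exponents $r$ and $r/(r-1)$, together with Assumptions 4 and 6, yields $\mathbb Ed_t^2\le C/n$. Hence $\mathbb E\sum_td_t^2\le CT^{\chi-\kappa}\to0$. ∎

### A.1 Proof of Part (a)

We have $\underline c\le\operatorname{Tr}S_t\le\bar C$ for a constant $\bar C$. Put $x_T=T^{-\bar\beta}/((\bar C+1)\alpha)$. By (3.1), $x_T^{\bar c}/\log T\to\infty$, so Assumption 7(ii) gives
$$
\mathbb P\big(\min_t\delta_{k_t}(S_t)\le(\bar C+1)\alpha\big)\le T^\chi\exp(-c_1x_T^{\bar c})\to0.
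$$
Define $G_j(S)=\sum_{l>j}\delta_l(S)-\alpha\operatorname{Tr}S$. Outside the event just bounded, for all $t\in\mathcal I$,
$$
G_{k_t}(S_t)\le-\underline c\,\alpha,\qquad G_j(S_t)\ge\alpha\quad\text{for }j<k_t.\tag{A.2}
$$
Weyl's inequality $|\delta_l(S)-\delta_l(S')|\le\|S-S'\|$ and Lemma 2 imply
$$
\max_{t,j}|G_j(\hat S_t)-G_j(S_t)|\le C\max_te_t=o_p(\alpha).
$$
So, with probability tending to one, every $\hat S_t$ has positive trace and reproduces the signs in (A.2). When the trace is positive, $\hat k_t$ is the first $j$ with $G_j(\hat S_t)\le0$. It therefore equals $k_t$. ∎

### A.2 Proof of Part (b)

**Step 1.** We prove (1.1). By Part (a) and Lemma 2, we may work on the event where $\hat\theta\in\mathcal N$, and where $\hat k_t=k_t$ and $e_t+d_t\le1$ for all $t\in\mathcal I$. On this event,
$$
\hat\varphi_t-\varphi_t=R_t+W_{t-1}\big\{\langle A_t,\hat\theta_t-\theta_t\rangle+\langle\hat A_t-A_t,\nu_t\rangle+\langle\hat A_t,\hat\nu_t-\nu_t\rangle\big\}.\tag{A.3}
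$$
Put $V_t=1+\|X_t\|^2$ and $B_t=|W_{t-1}|V_t$. We have $\|\nu_t\|\le CV_t$. Since $\|\hat U_t-U_t\|\le e_t+d_t\le1$, we also have $\|\hat\nu_t-\nu_t\|\le CV_t(e_t+d_t)$. As $A_t$ and $\hat A_t$ are bounded,
$$
|\hat\varphi_t-\varphi_t|\le|R_t|+CB_t(e_t+d_t).
$$
Assumption 6 gives $\mathbb E(V_t^2|Z_{t-1})\le C$, so $\mathbb EB_t^2\le C$. By the Cauchy–Schwarz inequality and Lemma 2,
$$
\Delta\le\sum_t|R_t|+C\Big(\frac1I\sum_tB_t^2\Big)^{1/2}\Big(\sum_t(e_t+d_t)^2\Big)^{1/2}=o_p(1).
$$

**Step 2.** By Step 1, $\sqrt I(\hat c-c_0)=I^{-1/2}\sum_th_t+o_p(1)$. It remains to check the moment condition of the central limit theorem. Let $\tau=\bar r/(p+\bar r-2)$ and $q=p\tau$. Then $0<\tau<1$ and $2<q<\bar r$, and Hölder's inequality gives
$$
\mathbb EB_t^q\le\big(\mathbb E|W_{t-1}|^pV_t^2\big)^{\tau}\big(\mathbb EV_t^{\bar r}\big)^{1-\tau}\le C.
$$
Since $|\varphi_t|\le|W_{t-1}\psi(\theta_t,k_t)|+CB_t$, Assumption 8(v) yields $\|h_t\|_q\le C$. ∎

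### A.3 Proof of Part (c)

Write $\mathcal K_{st}=\mathcal K((t-s)/b_I)$. By Assumption 10, this matrix is positive semidefinite, with entries in $[-1,1]$. Thus
$$
Q(x)=\Big(\frac1I\sum_{s,t}\mathcal K_{st}x_sx_t\Big)^{1/2}
$$
is a seminorm, and $Q(x)\le I^{-1/2}\sum_t|x_t|$. For every $M>0$,
$$
\varrho_I:=\frac1{I^2}\sum_{s,t}|\mathcal K_{st}|\le\frac{2Mb_I+1}{I}+\sup_{|x|>M}|\mathcal K(x)|.
$$
Hence $\varrho_I\to0$, by Assumption 11 and the Riemann–Lebesgue lemma.

Let $\mathbf 1$ be the vector of ones. We have $\hat\sigma=Q(\hat\varphi-\hat c\mathbf 1)$ and $Q(\mathbf 1)\le\sqrt{I\varrho_I}$. The triangle inequality, (1.1) and Part (b) give
$$
|\hat\sigma-Q(h)|\le\Delta+\sqrt{\varrho_I}\,\sqrt I\,|\hat c-c_0|=o_p(1).
$$
Part (c) now follows from the next lemma, a classical result on the true score that we prove by the usual truncation and fourth-moment method. ∎

**Lemma 3.** *$Q(h)^2\xrightarrow{p}\sigma^2$.*

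*Proof.* Fix $q'\in(2,q)$. For any centered $x_t=x(Y_t)$ in $L^{q'}$, the covariance inequality gives
$$
\mathbb EQ(x)^2=\sum_{|j|<I}\Big(1-\frac{|j|}I\Big)\mathcal K(j/b_I)\operatorname{Cov}(x_0,x_j)\le C\|x_0\|_{q'}^2.\tag{A.4}
$$
By dominated convergence, $\mathbb EQ(h)^2\to\sigma^2$.

Let $u_t$ be $h_t1\{|h_t|\le M\}$ minus its mean, so that $\|h_t-u_t\|_{q'}\le CM^{1-q/q'}$. By (A.4) and the Cauchy–Schwarz inequality,
$$
\mathbb E|Q(h)^2-Q(u)^2|\le\mathbb E\big[Q(h-u)\{Q(h)+Q(u)\}\big]\le CM^{1-q/q'}.
$$
This tends to zero as $M\to\infty$, uniformly in the sample sizes. It thus suffices to show that $\mathbb V(Q(u)^2)\to0$ for fixed $M$.

Given dates $s,t,s',t'$, let $\ell$ be the larger of the distances from $s'$ and from $t'$ to $\{s,t\}$. Suppose, by symmetry, that $t'$ attains it.

- If $|t'-s'|\le\ell/2$, the interval joining $s'$ and $t'$ is at distance at least $\ell/2$ from $\{s,t\}$. We apply Lemma 1 to this interval.
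- Otherwise, $t'$ is at distance at least $\ell/2$ from the other three dates. We apply Lemma 1 to $\{t'\}$ and use $\mathbb Eu_{t'}=0$ to bound both $\mathbb E[u_su_tu_{s'}u_{t'}]$ and $\mathbb E[u_{s'}u_{t'}]$.

In both cases $|\operatorname{Cov}(u_su_t,u_{s'}u_{t'})|\le C_Me^{-\bar m\ell/2}$, and this bound is trivial for $\ell=0$. For fixed $(s,t)$, at most $C(\ell+1)$ pairs $(s',t')$ yield a given $\ell$. Therefore
$$
\mathbb V(Q(u)^2)\le\frac{C_M}{I^2}\sum_{s,t}|\mathcal K_{st}|\sum_{\ell\ge0}(\ell+1)e^{-\bar m\ell/2}=O(\varrho_I)\to0.\qquad∎
$$

## B Two Comments on the Assumptions

### B.1 The exponent in Assumption 7(ii)

We show that the printed bound $e^{-\bar cx}$ is insufficient when $\bar c>1$. Let the $Z_t$ be i.i.d., with $\mathbb P(Z_t\le z)=e^{-\bar c/z}$ for $0<z<1$ and the remaining mass at $1$. Let $g_t=(s_{1,t},Z_{t-1}^{1/2}s_{2,t})'$, where the $s_{j,t}$ are i.i.d. symmetric signs. Let $w_{i,t}=b_{i,t}$ be i.i.d. standard Gaussian vectors in $\mathbb R^2$. These three families are independent, $\varepsilon_{i,t}=0$, and there are no observed factors. Then $\xi_t=g_t$, $S_t=\operatorname{diag}(1,Z_{t-1})$ and $k_t=2$.

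Take $\hat\theta=\theta_0$, $W=1$ and $\psi(\theta,k)=k+\mu_1$. Set $\bar\beta=0$, $\bar\delta=1/2$, $n=T$, $I=\lfloor T^{1/4}\rfloor$, and $\alpha=(\log T)^{-\gamma}$ with $1/\bar c<\gamma<1$. With a diverging gap between the samples, all of GM's printed conditions hold.

However, $\hat k_t=1$ whenever $Z_{t-1}\le\alpha$. Selection errors are thus independent across dates, with probability
$$
p_T\ge\exp\{-\bar c(\log T)^\gamma\}=T^{-o(1)}.
$$
The probability of no error is $(1-p_T)^I\to0$, so Part (a) fails. Since $\hat\varphi_t=\hat k_t+\hat\xi_{1,t}$, we also get $\sqrt I(\hat c-c_0)=-\sqrt I\,p_T+O_p(1)$. This diverges, so Part (b) fails too.

The printed bound does imply our Assumption 7(ii) with exponent one. Under that bound, Theorem 1 therefore holds for any $\bar c$ once the upper limit in (3.1) is replaced by $T^{-\bar\beta}/\log T$.

### B.2 The moment condition on the weight

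The proof uses Assumption 8(vi) only where $W_{t-1}$ multiplies a gradient. It is therefore needed only on the finitely many sets $\{k(z)=k\}$ for which $\psi(\cdot,k)$ is not constant. For a fixed law, it follows there from Assumption 8(i).

Choose values $u,v$ with $\psi(u,k)\ne\psi(v,k)$. Let $E_x=\{z:k(z)=k,\ |W(z)|>x\}$ and $\pi_x=P_0(E_x)$. Replace $\theta_0$ on $E_x$ first by $u$ and then by $v$. Since $\theta_0$ is bounded, both functions are within $C\pi_x^{1/2}$ of $\theta_0$, and so lie in $\mathcal N$ for large $x$. Assumption 8(i) and the triangle inequality give
$$
x^2\pi_x\,|\psi(u,k)-\psi(v,k)|^2\le C\pi_x^{\bar a/2}.
$$
As $\pi_x\le1$, we may take $\bar a\le1$. Then $\pi_x\le Cx^{-4/(2-\bar a)}$, with $4/(2-\bar a)>2$. Hence $W1\{k(\cdot)=k\}$ belongs to $L^p(P_0)$ for some $p>2$.
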